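# Dynamic Monopoly Pricing With Multiple Varieties: The Range of Equilibrium Profits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist without commitment posts prices for $n$ varieties to a buyer with fixed private values. Buehler, Eschenbaum and Lenhard state that equilibrium profit is at least the best static profit that leaves no trading-up opportunities, and that it equals the repeated monopoly profit if monopoly prices leave none. I show that both statements fail for rental and mixed varieties, and prove replacements. With only rentals, an infinite horizon and discount factor $\delta\ge n/(n+1)$, the per-period equilibrium profits are, for every distribution of values, exactly the interval from zero to the revenue of the optimal lottery mechanism. The threshold is sharp. With one durable besides the rentals, an infinite horizon and negative prices allowed, zero is an equilibrium profit for patient players whenever a positive mass of types strictly prefers a rental. The whole interval is attained as $\delta\to1$ if values have a density on a sufficiently rich convex support, such as a cube. For any mix of varieties, per-period profit is at least the lowest value that a type has for her favorite if $\delta<1/2$ or if every type has a durable favorite.

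## 1 Introduction

What a monopolist can earn without commitment depends on what he sells. With one durable good, the temptation to serve the remaining buyers drives the price down (Coase, 1972; Gul et al., 1986). The temptation disappears if those who do not buy leave for good (Board and Pycia, 2014; Tirole, 2016). With two durable varieties, it still leaves the seller the best static market-clearing profit (Nava and Schiraldi, 2019).

Buehler, Eschenbaum and Lenhard (henceforth BEL) propose a common explanation and extend it to rental and mixed varieties. They ask whether static prices leave *trading-up opportunities*, that is, buyers who could still move to an option they value more. Their Proposition 1 states that if static monopoly prices leave none, then the seller cannot improve on repeating them and earns the repeated monopoly profit in every Perfect Bayesian Equilibrium (PBE). Their Proposition 2 states that otherwise he keeps trading buyers up, and earns at least the best static profit that leaves no such opportunities.

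An example shows that more can happen. Two rentals have values $v_a$ and $v_b=1-v_a$, with $v_a$ uniform on $[0,1]$. The static monopoly prices are $(1/2,1/2)$, and at these prices every type rents her favorite. Let the horizon be infinite and $\delta=1/2$. Suppose both varieties cost $3/4$ until the buyer first rents, after which the variety she did not start with costs $1/4$. Types with $|v_a-1/2|>1/4$ stay with their favorite. The others are willing to rent one variety once and then switch, paying $1/2$ on average. Per-period profit is $5/8$ rather than $1/2$. This is a PBE outcome, and so is zero profit.

I obtain three main results. *First*, with any number and mix of varieties, per-period profit is at least the lowest value that a type has for her favorite, provided that $\delta<1/2$ or that every type has a durable favorite. *Second*, with $n$ rentals and an infinite horizon, this floor gives way to zero exactly at $\delta=1/2$. From the sharp threshold $\delta=n/(n+1)$ onward, the equilibrium profits are all the numbers between zero and the revenue of the optimal lottery mechanism.

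*Third*, adding a durable variety does not protect the seller. If a positive mass of types strictly prefers a rental, the horizon is infinite and prices may be negative, then zero is an equilibrium profit above an explicit discount factor. With a density and a support condition, the equilibrium profits again fill the whole interval as $\delta\to1$, even if all values are bounded away from zero. I also show that the failure of repeated monopoly pricing extends to finite horizons.

For one rental good, studied by Hart and Tirole (1988), zero-profit equilibria and a folk theorem are known (Devanur et al., 2015; Immorlica et al., 2017). The case $n=1$ of Proposition 2(i)–(ii) below is essentially theirs, and so is the idea that the buyer can be made to refuse every positive price. General results for repeated games with incomplete information (Cripps and Thomas, 2003; Hörner and Lovo, 2009) concern finitely many types and the patient limit, and have no absorbing purchase. For durable goods, Ausubel and Deneckere (1989) obtain a folk theorem when values reach down to cost. Li (2026) obtains one for sales of data with values above cost, where the range starts at a positive market-clearing profit.

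Lotteries are known to help a seller of substitutes (Thanassoulis, 2004; Anderson and Celik, 2020), and time can play their role under commitment (Rochet and Thanassoulis, 2019). I use the taxation principle (Rochet, 1985), the time-sharing argument of Sorin (1986), and the commitment bound of Baron and Besanko (1984). The floor is proved by a bootstrap that Whitmeyer (2026, Lemma 3.1) uses for durable goods with additive values. The new elements are the exact profit set for several rentals with its threshold, the scope of the floor, and the equilibrium construction for mixed varieties.

Section 2 describes the model and Section 3 contains the main results. Section 4 works out two examples, Section 5 turns to finite horizons, and Section 6 concludes. Proofs are in the Appendix.

## 2 Setup

A seller with zero cost offers varieties $N=\{1,\dots,n\}$ in periods $t=1,\dots,T$, where $T\le\infty$. Both players are risk neutral and discount at $\delta\in(0,1)$. Let $\Delta^t=\sum_{k=t}^T\delta^{k-t}$ and $\Delta=\Delta^1$. The buyer's type $v\in[0,1]^n$ is drawn once from a Borel probability measure $F$ with support $V$. Nothing else is assumed about $F$ unless stated.

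In each period the buyer chooses a state $x\in X=N\cup\{o\}$ and enjoys $v_x$, where $v_o=0$. She starts in $o$. The varieties are divided into *rentals* $R$ and *durables* $D$. Durables are absorbing, and all transitions out of other states are admissible. For $n=2$, this gives BEL's settings with two rentals, mixed varieties and two durables.

Let $e_i$ be the $i$th unit vector, $e_o=0$ and $|q|=\sum_i|q_i|$. An admissible path $\mathbf x=(x^t)$ has *average consumption*
$$\chi(\mathbf x)=\frac1\Delta\sum_{t=1}^T\delta^{t-1}e_{x^t}\ \in\ Q=\{q\in\mathbb R^n_+:|q|\le1\}.$$
A *favorite* of type $v$ is a variety worth $m(v)=\max_iv_i$. Let $\underline m=\min_{v\in V}m(v)$. A *common favorite* is a favorite of every type in $V$.

### 2.1 Prices, histories, and solution concept

In each period the seller posts $p\in[-\Delta,\Delta]^n$, and $p_o=0$. A rental is paid for whenever it is chosen, and a durable is paid for once. BEL write the price set as $[\psi,1]^2$ with $\psi<0$, but their monopoly strategy uses the durable price $p^m_i\Delta^t$ and their proofs use the price $-\Delta^t$. My equilibria for rentals use only prices in $[0,1]$, so they are equilibria under either convention.

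A seller history $h^t$ lists past prices and choices. It is *active* if no durable has been bought. A PBE consists of Borel behavioral strategies and a belief on $V$ at each active history, starting from $F$, such that:

- the seller's strategy is optimal at every active history, given his belief;
- every type's strategy is optimal after every active history and price profile;
- after every active history and price profile, the belief is updated by Bayes' rule if the buyer's choice had positive probability.

Beliefs are *passive* if they stay unchanged after choices of probability zero. Let $\Pi(h^t)$ be the seller's continuation profit discounted to period $t$, and let $\Pi=\Pi(h^1)$. The object of interest is the set of per-period profits
$$\mathcal E=\{\Pi/\Delta:\ \Pi\text{ is the profit in some PBE}\}.$$

### 2.2 Static benchmarks

Let $\pi(p)$ be the profit in the one-period game. Ties go to the higher price, then to the higher value, and then to a variety rather than $o$. Let $p^m$ maximize $\pi$, and put $\pi^m=\pi(p^m)$. Following BEL, let $\Omega$ be the set of price profiles that leave no trading-up opportunities: almost every type chooses a durable or a state worth $m(v)$. Put $\bar\pi=\sup_{p\in\Omega}\pi(p)$.

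A *mechanism* is a Borel map $(q,\rho):V\to Q\times\mathbb R$ such that
$$u(v):=v\cdot q(v)-\rho(v)\ \ge\ \max\{0,\ v\cdot q(w)-\rho(w)\}\qquad\text{for all }v,w\in V.$$
Let $\pi^*$ be the supremum of the revenue $\int\rho\,dF$ over mechanisms. Since the profile $(\underline m,\dots,\underline m)$ lies in $\Omega$,
$$\underline m\le\bar\pi\le\pi^m\le\pi^*.$$

**Lemma 1 (Benchmarks).** *Let $V$ be convex.*

1. *If $D=\emptyset$, or if $D=\{b\}$ and $b$ is a common favorite, then $\bar\pi=\underline m$.*
2. *If there is no common favorite, then $\pi^*>\underline m$.*

In this notation, BEL's two propositions assert that $\mathcal E\subseteq[\bar\pi,\infty)$, and that $\mathcal E\subseteq\{\pi^m\}$ when $p^m\in\Omega$.

## 3 Analysis

I first relate mechanisms to posted prices. I then give conditions under which a profit floor holds, and finally describe the equilibrium profits when it does not.

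### 3.1 Tariffs

A *tariff* is a function $\tau:Q\to\mathbb R$ with $\tau(0)=0$ and $0\le\tau(q')-\tau(q)\le|q'-q|$ whenever $q'\ge q$.

**Lemma 2 (Tariffs).**

1. *For a mechanism with $u_0=\min_Vu$, the function $\tau(q)=u_0+\max_{v\in V}\{v\cdot q-u(v)\}$ is a tariff. For each $v\in V$, the vector $q(v)$ maximizes $v\cdot q-\tau(q)$ over $Q$, and $\tau(q(v))=\rho(v)+u_0$.*
2. *Some mechanism attains $\pi^*$, and it has $u_0=0$.*
3. *In every PBE, $\Pi(h^t)\ge0$ at every active history. Moreover, $\mathcal E\subseteq[0,\pi^*]$.*

**Lemma 3 (Paths).** *Let $T=\infty$.*

1. *For every tariff $\tau$ there are prices, depending only on past choices, at which each admissible path $\mathbf x$ has discounted cost $\Delta\,\tau(\chi(\mathbf x))$. They lie in $[0,1]$ for rentals and in $[0,\Delta]$ for durables.*
2. *(Sorin, 1986.) If $\delta\ge1-1/k$, then every probability vector on $k$ non-durable states is the vector of discounted time shares of a path through these states. The path can be chosen as a Borel function of the vector.*

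So the buyer need not report her type. She selects a lottery by the way she divides her time, and pays for it in installments.

### 3.2 Pricing with a profit floor

**Proposition 1 (Profit floor).** *Take any $R$, $D$, $F$ and $T$. Suppose that (a) $\Delta<2$, or (b) every type in $V$ has a durable favorite. Then, in every PBE:*

*(i) $\Pi(h^t)\ge\underline m\,\Delta^t$ at every active history;*

*(ii) if $\pi^*=\underline m$, then $\Pi=\pi^m\Delta$.*

Condition (a) holds whenever $\delta<1/2$ or $T=2$. In the cases of Lemma 1(1), part (i) is exactly BEL's bound $\bar\pi\Delta$. Part (ii) recovers their profit formula under a hypothesis that also accounts for lotteries.

The reason for the floor is that the buyer turns down a good offer only if she expects a better future. That future has to be paid for out of the seller's profit. Under (a) or (b), a shortfall in profit today therefore requires a proportionally larger shortfall tomorrow, which cannot continue forever.

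### 3.3 Pricing without a profit floor

Let $T=\infty$ and put $\varepsilon=(1-\delta)/\delta$. When $D=\{b\}$ and $R\ne\emptyset$, define
$$g(v)=\max_{i\in R}v_i-v_b,\qquad\gamma=\sup_{z>0}\ z\,F(g\ge z).$$
Thus $\gamma>0$ exactly when a positive mass of types strictly prefers a rental to the durable.

A *plan* has two parts. It gives a price profile for every finite sequence of non-durable choices. It also assigns to each type, in a Borel way, a distribution over the admissible paths that are optimal for her at these prices. A sequence of non-durable choices is *reached* if play begins with it with positive probability. The empty sequence is reached.

**Lemma 4 (Enforcement).** *Let $T=\infty$. Take a plan under which the seller's expected continuation profit is nonnegative at every reached sequence. Its outcome is the outcome of a PBE with passive beliefs if either*

*(a) $D=\emptyset$ and $\delta\ge1/2$, or*

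*(b) $D=\{b\}$, $R\neq\emptyset$, and for some $c\in(2\varepsilon,1]$ the posterior $\mu$ at every reached sequence satisfies $c\,\mu(g\ge2c)\ge\varepsilon$.*

*In case (a), if the plan's prices are nonnegative, the equilibrium strategies are optimal whatever the seller believes.*

Case (b) is the main step. A buyer who takes the durable cannot be punished afterwards, so she refuses every small positive price only if she expects a subsidy. The seller is willing to pay that subsidy because he recovers it from the types who keep renting. Their payments are what makes $\bar\pi$ positive with full support, yet here they finance the punishment that holds him to zero.

**Proposition 2 (Rental varieties).** *Let $D=\emptyset$ and $T=\infty$.*

*(i) If $\delta\ge1/2$, then $0\in\mathcal E$. Moreover, for every $p\in[0,1]^n$, repeating the static outcome at $p$ is a PBE outcome.*

*(ii) If $\delta\ge n/(n+1)$, then $\mathcal E=[0,\pi^*]$ for every $F$.*

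*(iii) For every $n$ there is an $F$ such that $\mathcal E\ne[0,\pi^*]$ whenever $\delta<n/(n+1)$.*

*The equilibria in (i) and (ii) can be chosen to be optimal whatever the seller believes.*

Suppose $V$ is convex and $\bar\pi>0$. By Propositions 1 and 2, BEL's bound for rentals then holds in all PBE of the infinite game if and only if $\delta<1/2$. If also $p^m\in\Omega$, there is no common favorite and $\delta\ge n/(n+1)$, then Lemma 1 shows that some PBE yields strictly more than $\pi^m\Delta$. Part (i) also shows that trading-up opportunities can remain unused forever.

For the upper end of the range with mixed varieties, I use the following condition.

**Assumption 1.** *$F$ has a density on $\mathbb R^n$ and $V$ is convex. For every interior point $v$ of $V$ there is $v'\in V$ with the same rental values and $g(v')>0$.*

In words, the rental values alone never reveal that the durable is a favorite. The assumption holds for every density whose support is a cube $[\underline v,\bar v]^n$, including those with $\underline v>0$.

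**Proposition 3 (Mixed varieties).** *Let $D=\{b\}$, $R\ne\emptyset$ and $T=\infty$.*

*(i) If $\gamma=0$, then $\mathcal E\subseteq[\underline m,\pi^*]$ for every $\delta$.*

*(ii) If $\gamma>0$ and $\delta>4/(4+\gamma)$, then $0\in\mathcal E$.*

*(iii) Under Assumption 1, for every $\eta>0$ there is $\bar\delta<1$ such that*
$$[0,\pi^*-\eta]\subseteq\mathcal E\subseteq[0,\pi^*]\qquad\text{for all }\delta>\bar\delta.$$

*The equilibria in (ii) and (iii) can be chosen with passive beliefs.*

With convex support, BEL's bound therefore holds at all discount factors if and only if $\gamma=0$. Indeed, it equals $\underline m\Delta$ when $\gamma=0$, and $\bar\pi\ge\gamma$ because giving the durable away and pricing all rentals at $z$ leaves no trading-up opportunities.

In part (iii), a buyer who is to receive a lottery first rents or waits, and then buys the durable. Until she buys, she is pooled with types who strictly prefer renting. This keeps the punishment of Lemma 4 available.

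## 4 Examples

Both examples have varieties $a$ and $b$ and $T=\infty$. In the mixed setting, $b$ is the durable. Both satisfy BEL's assumptions that $F$ is atomless and $V$ is convex. Appendix B contains the calculations.

**Example 1 (No trading-up opportunities).** *Let $F$ be uniform on $\{v\in[0,1]^2:v_a+v_b=1\}$. Then $p^m\in\Omega$, $\bar\pi=\pi^m=1/2$ and $\pi^*=5/8$.*

- *With two rentals and $\delta\ge2/3$, we have $\mathcal E=[0,5/8]$.*
- *With mixed varieties and $\delta>32/33$, we have $0\in\mathcal E$. If also $\delta^k=1/2$ for an integer $k$, then $5/8\in\mathcal E$.*

This is the distribution of BEL's first example, for which their Proposition 1 predicts the single value $1/2$.

**Example 2 (Trading-up opportunities).** *Let $F$ be uniform on $[0,1]^2$, with mixed varieties. Then $\bar\pi=\gamma=2/27$ and $\pi^m\ge2/(3\sqrt3)$. We have $0\in\mathcal E$ for $\delta>54/55$, and $\mathcal E$ converges to $[0,\pi^*]$ as $\delta\to1$.*

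## 5 Finite horizons

The equilibria of Section 3.3 rely on an infinite horizon. The failure of repeated monopoly pricing does not.

**Proposition 4 (Trading down).** *Let $D=\emptyset$ and $2\le T<\infty$. Suppose $V$ is convex, almost every type has a unique favorite, and there is no common favorite. If $p^m\in\Omega$, then no PBE repeats the static monopoly outcome.*

Once the seller knows the buyer's favorite, he gains by raising its price and discounting the other varieties. This moves a few types to a variety they value *less*.

For instance, take the distribution of Example 1 with $T=2$. After a first period at static monopoly prices, a buyer who rented $a$ has $v_a$ uniform on $[1/2,1]$. The prices $(5/8,3/8)$ then earn $\frac34\cdot\frac58+\frac14\cdot\frac38=\frac9{16}>\frac12$. This holds whether $b$ is a rental or a durable. So the equilibrium in BEL's first example does not exist in either of these two settings when $\delta>0$.

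## 6 Conclusion

With rental or mixed varieties, trading-up opportunities determine neither the seller's profit nor whether prices move. A floor holds when players are impatient or every type has a durable favorite. Under the conditions of Propositions 2(ii) and 3(iii), profit instead ranges from zero to the value of the optimal lottery mechanism, exactly for rentals and in the limit for mixed varieties.

Several questions remain open. With two or more durables I prove only Proposition 1 and the upper bound $\pi^*$. I have not determined $\mathcal E$ for mixed varieties without Assumption 1, or when negative prices are ruled out. The equilibria constructed here depend on history, and I make no claim about Markov equilibria.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

(1) Let $p\in\Omega$. In both cases, almost every type chooses a state worth $m(v)$ and so pays
$$m(v)-\max_{x\in X}(v_x-p_x).$$
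This function of $v$ is continuous and takes values in the finite set $\{p_x:x\in X\}$ almost everywhere, hence everywhere on $V$. Since $V$ is connected, it is constant. It is at most $m(v)$ for each $v\in V$, so $\pi(p)\le\underline m$.

(2) Since $V$ is convex and compact, the minimax theorem gives $q^0\in Q$ with
$$|q^0|=1\quad\text{and}\quad v\cdot q^0\ge\underline m\ \text{ for all }v\in V.\tag{1}$$
If $m(v)=v\cdot q^0$ throughout $V$, then any $i$ with $q^0_i>0$ is a common favorite. Hence $F(m(v)-v\cdot q^0>z)>0$ for some $z>0$. Offer $q^0$ at price $\underline m$ and each $e_i$ at price $\underline m+z$. Every type participates, and a positive mass pays $\underline m+z$. ∎

### A.2 Proof of Lemma 2

(1) The function $u$ is the maximum of the affine functions $v\mapsto v\cdot q(w)-\rho(w)$, so it is continuous. We have $\tau(0)=0$, and the bounds on increments follow from $V\subseteq[0,1]^n$.

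Incentive compatibility gives $w\cdot q(v)-u(w)\le\rho(v)$ for all $w\in V$, with equality at $w=v$. So $\tau(q(v))=\rho(v)+u_0$. Finally, $v\cdot q-\tau(q)\le u(v)-u_0$ for all $q$, with equality at $q(v)$.

(2) Tariffs are 1-Lipschitz, as one sees by comparing $q$ and $q'$ with their coordinatewise minimum. So they form a compact set in the supremum norm. Let $\rho_\tau(v)$ be the largest value of $\tau$ on the maximizers of $v\cdot q-\tau(q)$. It is jointly upper semicontinuous in $(\tau,v)$ and lies in $[0,1]$.

By Fatou's lemma, $\int\rho_\tau\,dF$ is upper semicontinuous in $\tau$, so it attains a maximum. By (1), the maximum is at least $\pi^*$. Selecting the lexicographically first of the most expensive maximizers gives a mechanism with this revenue. If it had $u_0>0$, all payments could be raised.

(3) The seller can post zero prices forever, so $\Pi(h^t)\ge0$. Assign to each type her expected average consumption, and her expected discounted payment divided by $\Delta$. She can imitate any other type or always choose $o$, so this is a mechanism. Its revenue is $\Pi/\Delta$. ∎

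### A.3 Proof of Lemma 3

(1) After non-durable choices $x^1,\dots,x^{t-1}$, let $z=(1-\delta)\sum_{k<t}\delta^{k-1}e_{x^k}$. Put $\omega_i=(1-\delta)\delta^{t-1}$ for a rental and $\omega_i=\delta^{t-1}$ for a durable. Since $|z|\le1-\delta^{t-1}$, we have $z+\omega_ie_i\in Q$. Set
$$p_i=\frac{\Delta}{\delta^{t-1}}\,\big[\tau(z+\omega_ie_i)-\tau(z)\big].$$
The price bounds follow from the definition of a tariff. Discounted payments telescope, and continuity of $\tau$ gives the total $\Delta\,\tau(\chi(\mathbf x))$.

(2) Given the vector $w$, choose the first state with the largest weight. That weight is at least $1/k\ge1-\delta$. Subtract $1-\delta$ from it and divide the vector by $\delta$. The result is again a probability vector, so the step can be repeated. After $t$ steps, the part of $w$ not yet delivered has total weight $\delta^t$. ∎

### A.4 Proof of Proposition 1

Fix a PBE. Let $L_t$ be the supremum of $(\underline m\Delta^t-\Pi(h^t))^+$ over active period-$t$ histories. By Lemma 2(3), $L_t\le\Delta$. For finite $T$, put $L_{T+1}=\Delta^{T+1}=0$. Fix an active $h^t$ and a number $z\in(\delta L_{t+1},\Delta)$.

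Suppose that, after some price profile at $h^t$, the buyer chooses $o$ with positive probability. Let $\nu$ be the resulting posterior and $U(v)$ the continuation utility. Continuation surplus is at most $m(v)\Delta^{t+1}$, and the seller's expected part of it is at least $\underline m\Delta^{t+1}-L_{t+1}$. Since $\delta\Delta^{t+1}=\Delta^t-1$,
$$\int\delta U\,d\nu<(\Delta^t-1)\int(m-\underline m)\,d\nu+z.\tag{2}$$
Also, $o$ is an optimal choice for $\nu$-almost every type.

*Case (a).* Let the seller post $\underline m-z$ for rentals and $\underline m\Delta^t-z$ for durables, and then return to his strategy. Every type can secure $m(v)-\underline m+z$, by buying a durable favorite or by renting a favorite once. Since $\Delta^t-1\le1$, inequality (2) shows that $o$ has probability zero.

The seller obtains $\underline m\Delta^t-z$ if a durable is bought. After any rental that has positive probability, he obtains in expectation at least
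$$\underline m-z+\delta(\underline m\Delta^{t+1}-L_{t+1})=\underline m\Delta^t-z-\delta L_{t+1}.$$
Letting $z\downarrow\delta L_{t+1}$ gives $L_t\le2\delta L_{t+1}$. For finite $T$, backward induction gives $L_t=0$. For $T=\infty$, the condition $\Delta<2$ means $2\delta<1$, so $L_t\le(2\delta)^k\Delta\to0$.

*Case (b).* Let the seller post $\Delta$ for rentals and $\underline m\Delta^t-z$ for durables. Every type can secure $\Delta^t(m(v)-\underline m)+z$, so by (2) the choice $o$ again has probability zero. A renter pays $\Delta$ and leaves a nonnegative continuation profit. Hence $\Pi(h^t)\ge\underline m\Delta^t-z$. This gives $L_t\le\delta L_{t+1}$, and so $L_t=0$.

This proves (i). Part (ii) follows from (i), Lemma 2(3) and $\underline m\le\pi^m\le\pi^*$. ∎

### A.5 Proof of Lemma 4

Multiply all payoffs by $1-\delta$. Beliefs follow Bayes' rule where it applies and are passive otherwise. Payoffs are bounded and discounted, and beliefs are updated after every price profile, so it suffices to check one-period deviations.

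**Step 1: Phases.** There are three phases, each with prescribed prices. This step describes play when the seller posts them. The game starts in the plan phase.

*Embargo.* Rentals cost $1$ and the durable costs $\Delta$. Every type chooses $o$. The phase continues after any non-durable choice. This is optimal for the buyer, and both players obtain zero.

*Plan.* The seller posts the plan's prices. A non-durable choice that leads to an unreached sequence starts the embargo. A path that does this gives the buyer at most what she would get under the original plan by making the same choices up to and including that one, and choosing $o$ afterwards. All other paths give the same payoff as under the plan.

There are countably many finite sequences, so almost every type is assigned, with probability one, to paths that never start the embargo. These paths remain optimal. Such a type uses the conditional choice probabilities of her assignment wherever they are defined. In all other cases, a type takes the first optimal choice in a fixed ordering of $X$. The buyer's strategy is thus optimal and Borel, and it generates the plan's outcome and posteriors.

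*Rebate.* The phase continues after any non-durable choice. In case (a), all prices are zero and the buyer rents a favorite. She obtains $m(v)$ and the seller obtains zero.

In case (b), the phase has a parameter $s\in[\varepsilon,c]$. Each rental costs $c-s$ and the durable costs $-s\Delta$. A type rents her best rental if $g(v)\ge c$, and otherwise buys $b$. Prices are constant, so this is optimal. Her payoff, and the seller's payoff at belief $\mu$, are
$$W_s(v)=v_b+s+(g(v)-c)^+\qquad\text{and}\qquad c\,\mu(g\ge c)-s.\tag{3}$$

**Step 2: Deviations by the seller.** Suppose that, in any phase, the seller posts a profile $p$ other than the prescribed one. Let $y$ be the first cheapest state in $R\cup\{o\}$, so that $p_y\le0$. If the buyer chooses $y$, a rebate phase begins. If she chooses any other non-durable state, the embargo begins.

In case (a), every type chooses $y$. This gives her at least $-(1-\delta)p_y+\delta m(v)$. Any other choice gives at most $(1-\delta)(m(v)-p_y)$, which is no larger because $\delta\ge1/2$. The seller's deviation yields $(1-\delta)p_y\le0$, whereas conforming yields at least zero. So we have a PBE.

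If the plan's prices are nonnegative, conforming yields a nonnegative payment in every period from every type. From the first deviation onward, no strategy of the seller yields a positive payment from any type. His strategy is then optimal under every belief. This completes case (a).

In case (b), let $s\in[\varepsilon,c]$ be the parameter of the rebate phase that follows $y$. It is chosen in Step 4. Since $\delta W_s\ge\delta v_b+\delta\varepsilon=\delta v_b+1-\delta$, choosing $y$ gives
$$(1-\delta)(v_y-p_y)+\delta W_s(v)\ \ge\ (1-\delta)(1-p_y)+\delta v_b.\tag{4}$$
Any other non-durable choice gives at most $(1-\delta)(1-p_y)$, so the buyer need only compare $y$ with $b$. Buying $b$ gives $v_b-(1-\delta)p_b$. The right side of (4) is at least $v_b$, so
$$\text{a type finds }b\text{ optimal only if }p_b\le0.\tag{5}$$
By (3), the payoff from $y$ minus the payoff from $b$ equals $\delta(s-k(v))$, where
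$$k(v)=\varepsilon\,(v_b-v_y+p_y-p_b)-(g(v)-c)^+.$$
For any $\theta\in[0,1]$, it is therefore optimal to choose $y$ with probability
$$\alpha_{s,\theta}(v)=\mathbf 1\{k(v)<s\}+\theta\,\mathbf 1\{k(v)=s\},$$
and to choose $b$ otherwise.

**Step 3: A class of beliefs that deviations preserve.** Let
$$\mathcal M=\{\mu:\ c\,\mu(g\ge2c)\ge\varepsilon\ \text{ or }\ \mu(g\ge c)=1\}.$$
Every $\mu\in\mathcal M$ satisfies $c\,\mu(g\ge c)\ge\varepsilon$. I claim that, for any $(s,\theta)$, if $\mu\in\mathcal M$ and $\int\alpha_{s,\theta}\,d\mu>0$, then the posterior $\mu'$ after $y$ lies in $\mathcal M$.

This is clear if $\mu'(g\ge c)=1$. Otherwise $\mu(g\ge c)<1$, so $c\,\mu(g\ge2c)\ge\varepsilon$. Moreover, some type $w$ with $g(w)<c$ has $\alpha_{s,\theta}(w)>0$, and so $k(w)\le s$. For every $v$ with $g(v)\ge2c$,
$$k(v)\le k(w)+2\varepsilon-c<s.$$
All these types choose $y$ with probability one. Hence $\mu'(g\ge2c)\ge\mu(g\ge2c)$, which proves the claim.

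**Step 4: Choosing the rebate.** Let the belief at the deviation be $\mu\in\mathcal M$, and define
$$H(s,\theta)=\int\alpha_{s,\theta}(v)\,\big(c\,\mathbf 1\{g(v)\ge c\}-s\big)\,d\mu(v).$$
By (3), this is the probability of $y$ times the seller's payoff in the ensuing rebate phase. Step 3 gives $H(\varepsilon,\theta)\ge0$ for all $\theta$, and clearly $H(c,\theta)\le0$. By dominated convergence, $H(\cdot,0)$ is left-continuous and has right-hand limits $H(\cdot,1)$.

Let $s$ be the infimum of the rationals $s'\in[\varepsilon,c]$ with $H(s',0)<0$, and let $s=c$ if there are none. Then $H(s,0)\ge0$, by left-continuity if $s>\varepsilon$ and by the bound above if $s=\varepsilon$. Also $H(s,1)\le0$, by the right-hand limit if $s<c$ and by the bound above if $s=c$. Since $H(s,\cdot)$ is affine, there is a smallest $\theta\in[0,1]$ with
$$H(s,\theta)=0.\tag{6}$$
If $y$ has probability zero at this pair, replace the pair by $(\varepsilon,0)$. Then $y$ still has probability zero, so (6) still holds. The pair $(s,\theta)$ is a Borel function of $(\mu,p)$.

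**Step 5: The seller's incentives.** By induction on the length of the history, the belief is always in $\mathcal M$ and the seller's payoff from conforming is always nonnegative:

- In the plan phase, both properties hold by hypothesis.
- On entering the embargo and during it, the belief is unchanged and the payoff is zero.
- On entering a rebate phase after a choice of positive probability, the belief is in $\mathcal M$ by Step 3 and the payoff is zero by (6).
- On entering a rebate phase after a choice of probability zero, the belief is unchanged and $s=\varepsilon$. The payoff in (3) is then nonnegative.
- Within a rebate phase, a non-durable choice either leaves the belief unchanged or leads to $\mu(g\ge c)=1$. In the latter case the payoff is $c-s\ge0$.

A one-period deviation to $p$ yields
$$(1-\delta)\,p_b\int(1-\alpha_{s,\theta})\,d\mu+(1-\delta)\,p_y\int\alpha_{s,\theta}\,d\mu+\delta H(s,\theta).$$
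This is nonpositive by (5), $p_y\le0$ and (6). So we have a PBE. ∎

### A.6 Proof of Proposition 2

(i) Apply Lemma 4(a) to the plan with constant prices $p$ in which each type repeats her static choice. The profile $p=0$ gives zero profit.

(ii) Let $(q,\rho)$ be the optimal mechanism of Lemma 2(2), and let $\lambda\in[0,1]$. Then $(\lambda q,\lambda\rho)$ is a mechanism with $u_0=0$ and revenue $\lambda\pi^*$. Take its tariff and the prices of Lemma 3(1).

By Lemma 3(2) with $k=n+1$, each type $v$ can be assigned a path with average consumption $\lambda q(v)$. By Lemma 2(1), this path is optimal for her and costs $\Delta\lambda\rho(v)$. Prices are nonnegative, so Lemma 4(a) gives $\lambda\pi^*\in\mathcal E$. The reverse inclusion is Lemma 2(3).

(iii) For $n=1$, take any $F$ with $\underline m>0$ and apply Proposition 1. For $n\ge2$, let $F$ be uniform on the following $n+2$ types: the *middle* types $e_i/n$, the *high* type $\mathbf 1=(1,\dots,1)$, and the *low* type $\mathbf 1/n^2$.

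Consider any mechanism. Denote the utilities of these types by $u_i$, $u_H$ and $u_L$. Let $a_i$ be the probability that middle type $i$ receives variety $i$, and let $q$ be the low type's lottery. The high type can imitate the others, so
$$u_H\ge a_i(1-1/n)\qquad\text{and}\qquad u_H\ge|q|(1-1/n^2).$$
The middle types pay $a_i/n-u_i$, the low type pays $|q|/n^2-u_L$, and the high type pays at most $1-u_H$. The sum of payments is therefore at most
$$\min\Big\{1,\frac{n\,u_H}{n-1}\Big\}+1-u_H+\frac{u_H}{n^2-1}-\sum_iu_i-u_L.$$
This bound is uniquely maximized at $u_H=1-1/n$ and $u_i=u_L=0$. It is attained by offering each $e_i$ at price $1/n$ and the lottery $\mathbf 1/(n+1)$ at price $1/(n(n+1))$.

Every optimal mechanism therefore has $u_i=u_L=0$ and $|q|=n/(n+1)$. Middle type $i$ must not prefer the low type's option, so $q_i/n\le|q|/n^2$. Hence $q_i=1/(n+1)$ for all $i$. The low type thus has weight $1/(n+1)$ on every state, including $o$.

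Now suppose $\pi^*\in\mathcal E$. Play after each first-period price profile defines a mechanism as in Lemma 2(3), so after some profile this mechanism is optimal. Among the first-period choices that the low type then makes with positive probability, let $x$ give the highest expected discounted payment. Replace her consumption and payment by their expectations conditional on $x$.

The result is still a mechanism, because $x$ is optimal for her and the other types could imitate it. Its revenue is no lower, so it is optimal. But it gives her weight at least $1-\delta$ on $x$. Hence $1-\delta\le1/(n+1)$. ∎

### A.7 Proof of Proposition 3

(i) If $\gamma=0$, then $g\le0$ almost everywhere, and by continuity on all of $V$. Apply Proposition 1 under condition (b), and Lemma 2(3).

(ii) The hypothesis says that $4\varepsilon<\gamma$. Choose $z\in(0,1]$ with $zF(g\ge z)>4\varepsilon$, and put $c=z/2$. Then $c>2\varepsilon$ and $cF(g\ge2c)>\varepsilon$. Apply Lemma 4(b) to the plan in which all prices are $\Delta$ and every type always chooses $o$.

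(iii) The upper bound is Lemma 2(3). The proof of the other inclusion has four steps.

**Step 1: A finite menu.** Let $\tau$ be the tariff of the optimal mechanism of Lemma 2(2). The function $v\mapsto\max_{q\in Q}\{v\cdot q-\tau(q)\}$ is convex on $\mathbb R^n$, and each maximizer is a subgradient. Since $F$ has a density, the maximizer is unique for almost every type.

The set $V$ is convex and has positive volume, so it has an interior point $w$. Choose $\kappa>0$ with $w+\kappa Q\subset\operatorname{int}V$. For integers $j\ge1$, define
$$Q_j=Q\cap\tfrac1j\mathbb Z^n,\qquad\tau_j(q)=\Big(1-\frac1j\Big)\tau(q)+\frac1j\Big(w\cdot q+\frac\kappa2\|q\|_2^2\Big).$$
Consider the menu that offers each $q\in Q_j$ at price $\tau_j(q)$. As $j\to\infty$, every limit point of a type's choices maximizes $v\cdot q-\tau(q)$. By uniqueness and bounded convergence, the revenue tends to $\pi^*$. Fix $j$ such that the revenue exceeds $\pi^*-\eta/2$.

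**Step 2: Every item without the durable attracts types who prefer renting.** Let $q\in Q_j$ have $q_b=0$. Let $v^*\in V$ attain the maximum in the definition of $\tau(q)$. Then $q$ maximizes $v^*\cdot q'-\tau(q')$ over $q'\in Q$. Also, $q$ is the unique maximizer of
$$(w+\kappa q)\cdot q'-w\cdot q'-\frac\kappa2\|q'\|_2^2.$$
Hence $q$ is the unique best item of the menu for the type
$$\hat v=\Big(1-\frac1j\Big)v^*+\frac1j(w+\kappa q)\in\operatorname{int}V.$$
By Assumption 1, we can weakly lower $\hat v_b$ to obtain a type in $V$ with $g>0$. Since $q_b=0$, the item $q$ is still uniquely best for this type.

Take a small neighborhood $B_q$ of this type in $V$, so that $F(B_q)>0$. There are finitely many items. So there are $c,\xi\in(0,1]$, independent of $\delta$, such that on each $B_q$ we have $g\ge2c$ and the item $q$ beats every other item by at least $\xi$.

**Step 3: From items to paths.** Let $\delta\ge1-1/n$. For $q\in Q_j$, write $q^-=q-q_be_b\in Q_j$. I construct a path $\mathbf x_q$ whose average consumption $\tilde q$ is close to $q$. I also construct a path $\mathbf z_q$ that never buys the durable, has average consumption exactly $q^-$, and agrees with $\mathbf x_q$ until $\mathbf x_q$ buys.

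If $q_b=0$, let $\mathbf x_q=\mathbf z_q$ be given by Lemma 3(2), applied to the $n$ non-durable states. Then $\tilde q=q$.

If $q_b>0$, give each rental $i$ the budget $q_i$ and give $o$ the budget $1-|q|$. In period $t$, choose a non-durable state whose remaining budget is at least $(1-\delta)\delta^{t-1}$, and deduct this amount. Stop when there is no such state. This happens after finitely many periods, because the budgets sum to $1-q_b<1$. Each remaining budget is then below $1-\delta$.

Let $\mathbf x_q$ follow these choices and then buy $b$. Then $|\tilde q-q|\le2n(1-\delta)$. To obtain $\mathbf z_q$, add $q_b$ to the remaining budget of $o$. The remaining budgets now sum to the total weight of the remaining periods, so Lemma 3(2) completes the path.

Now offer each $\tilde q$ at price $\tau_j(q)$, and let every type choose her first best item. Almost every type has a unique best item in the menu of Step 1. So as $\delta\to1$, the revenue $\pi_\delta$ of the new menu converges to that of the old one. For $\delta$ near one, the types in $B_q$ still choose $q$.

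In particular, the types in $B_0$ choose the item $0$ at price $0$, so the new menu defines a mechanism with $u_0=0$. By Lemmas 2(1) and 3(1), there are nonnegative prices at which, for a type who chooses item $q$, every admissible path with average consumption $\tilde q$ is optimal and costs $\Delta\tau_j(q)$.

Define a plan with these prices:

- A type whose item has $q_b>0$ follows $\mathbf x_q$.
- A type whose item has $q_b=0$ draws $q'$ uniformly from $\{q'\in Q_j:(q')^-=q\}$ and follows $\mathbf z_{q'}$. This set has at most $j+1$ elements.

Every reached sequence is an initial segment of some $\mathbf z_{q'}$. The types in $B_{(q')^-}$ follow that path with probability at least $1/(j+1)$. So every posterior satisfies
$$\mu(g\ge2c)\ \ge\ \beta:=\frac1{j+1}\min_{q\in Q_j:\,q_b=0}F(B_q)>0.$$
Neither $c$ nor $\beta$ depends on $\delta$. For $\delta$ near one, we therefore have $c>2\varepsilon$ and $c\beta\ge\varepsilon$.

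**Step 4: Filling the interval.** Take any $G\in[0,\delta\Delta\pi_\delta]$. Put one period in front of the plan, in which one rental costs $-G$ and every other variety costs $\Delta$. After any non-durable choice, the plan of Step 3 starts. It is optimal for every type to take the subsidized rental, so the posterior remains $F$.

The seller's profit is $\delta\Delta\pi_\delta-G\ge0$, and all later prices are nonnegative. Lemma 4(b) gives $[0,\delta\pi_\delta]\subseteq\mathcal E$. Finally, $\delta\pi_\delta>\pi^*-\eta$ for $\delta$ near one. ∎

### A.8 Proof of Proposition 4

Suppose a PBE repeats the static monopoly outcome. By the proof of Lemma 1(1), almost every type then rents her favorite and pays $\underline m$ in each period. At least two varieties are favorites with positive probability, since otherwise one of them would be a common favorite. Choose such a variety $i$ with $q^0_i<1$, where $q^0$ satisfies (1).

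After $T-1$ rentals of $i$, the seller's belief is $F$ conditional on $i$ being the unique favorite. Put $C=1/(1-q_i^0)$. For small $z>0$, let him post
$$p_i=\underline m+z,\qquad p_j=\underline m-Cz\quad(j\ne i).$$
Then $p\cdot q^0<\underline m\le v\cdot q^0$ for all $v\in V$. So every type has a variety with strictly positive surplus, and she rents.

She rents $i$ if $v_i-\max_{j\ne i}v_j>(1+C)z$. The probability $\phi(z)$ that she rents $i$ therefore tends to one as $z\to0$. The last-period profit is
$$\underline m+z\big[\phi(z)-C(1-\phi(z))\big],$$
which exceeds $\underline m$ for small $z$. This contradicts the optimality of the seller's strategy. ∎

## Appendix B: Examples

### B.1 Example 1

A variety with price $p_i\ge0$ has demand at most $(1-p_i)^+$, so $\pi^m\le1/2$. The profile $(1/2,1/2)$ attains this bound and lies in $\Omega$ in both settings.

Offer the lottery $(1/2,1/2)$ at price $1/2$ and each variety at price $3/4$. Half of the types take the lottery and the rest take a variety. This mechanism has $u_0=0$ and revenue $5/8$.

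For the upper bound, put $x=v_a-1/2$. In any mechanism, $u$ is nonnegative and 1-Lipschitz in $x$, with $u'=q_a-q_b$ almost everywhere. Hence $\rho\le1/2+xu'-u$. Integration by parts shows that the revenue conditional on $x\ge0$ is at most
$$\frac12+u(1/2)-4\int_0^{1/2}u\,dx.$$
Moreover,
$$\int_0^{1/2}u\,dx\ \ge\ \int_{1/4}^{1/2}\Big(u(1/2)-\frac12+x\Big)dx=\frac{u(1/2)}4-\frac1{32}.$$
So this conditional revenue is at most $5/8$. The case $x\le0$ is symmetric, and thus $\pi^*=5/8$. The claim for two rentals follows from Proposition 2(ii). The plan in the Introduction is enforced by Lemma 4(a).

With mixed varieties, $g=2v_a-1$ and $\gamma=\max_zz(1-z)/2=1/8$. Proposition 3(ii) gives $0\in\mathcal E$ for $\delta>32/33$.

If also $\delta^k=1/2$, use the prices of Lemma 3(1) for the mechanism above. Types with $v_a<1/4$ buy $b$ at once. Types with $v_a>3/4$ rent $a$ forever. The others rent $a$ for $k$ periods and then buy $b$. Every posterior has $\mu(g\ge1/2)\ge1/4$, and $\varepsilon<1/32$. So Lemma 4(b) applies with $c=1/4$, and $5/8\in\mathcal E$.

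### B.2 Example 2

With full support, $p\in\Omega$ if and only if $p_b\le\min\{0,p_a\}$. For $z=p_a-p_b\in[0,1]$, the profit is $p_b+z(1-z)^2/2$. For $z>1$, it is $p_b$. The maximum is at $p_b=0$ and $z=1/3$, so $\bar\pi=\gamma=2/27$.

A common price $z$ for both varieties earns $z(1-z^2)$, whose maximum is $2/(3\sqrt3)$. Finally, $4/(4+\gamma)=54/55$ and Assumption 1 holds. The remaining claims follow from Proposition 3.
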